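\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Submission Fees and Robustly Optimal Risk-Taking Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal can rank the outputs of $n$ risk-neutral agents but cannot measure them. She knows one project available to all of them, with output distribution $F$. They may have other projects, which may depend on a common shock that they see before submitting. She maximizes the expected best output net of project costs, in the worst case over these projects and over Nash equilibria. The value of this problem, across all mechanisms based on ranks and messages, is her payoff from dictating the known project with $F$ replaced by its least concave majorant. A winner-take-all contest with a menu of submission fees and with forfeits for being outranked approaches this value, and attains it under a mild condition. With costless projects the value is at least half of the dictated payoff, and one half is tight. Prize schedules, with or without a flat fee, secure no fixed fraction.
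\end{abstract}

\noindent\textbf{\textit{Keywords:}} Stochastic Contests, Submission Fees, Robust Contracts, Ordinal Information\\
\textbf{\textit{JEL Classifications:}} C72; D81; D82; D86

\section{Introduction}

Those who run contests seldom know everything that the contestants could do. A foundation may understand one promising line of research while its applicants know of twenty others. A firm may know the returns to one investment strategy while its managers have access to many more. Often the organizer cannot put a contractible number on the results either, and can only have a jury put them in order. The contestants may then all settle on mediocre projects, and the ranking will look just as it would have had they all been ambitious.

Whitmeyer (2021) identifies an instrument that pushes against such caution: a \textit{submission fee}, which an agent decides whether to pay after seeing her output. He works in the model of Seel and Strack (2013) (henceforth SS), where agents stop Brownian motions, and shows that a positive fee raises the expected best output. That leaves open how much fees can accomplish, whether their value depends on the Brownian technology, and whether some other contest would do better.

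We answer these questions for a principal who wants a guarantee. She knows that each agent has a project with output distribution $F$. The agents may have any number of other projects, different for different agents and exposed to a common shock that they observe before submitting. She may use any mechanism whose payments depend on the ranking and on the agents' messages. She values the expected best output net of project costs, disregards transfers, and judges a mechanism by its worst equilibrium under the worst technology.

Our main result is that the value of this problem is her payoff from dictating the known project, with $F$ replaced by its \textit{least concave majorant} $\hat F$. She can approach this value, and under a mild condition attain it, with a winner-take-all contest in which a larger submission fee buys a larger prize. The menu of fees suffices in symmetric equilibria, and adding forfeits for being outranked makes it work in all equilibria. Conversely, every optimal anonymous and monotone contest reproduces, in symmetric play, the incentives of this menu.

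Suppose, for example, that there are ten agents, that projects are costless, and that the known project yields $1$ with probability $1/10$ and $0$ otherwise. Dictating it gives an expected best output of $0.651$. No schedule of rank-order prizes guarantees more than $0$. The optimal contest guarantees $0.376$. In general, with costless projects, the value is at least half of the dictated payoff, and is all of it when $F$ has a decreasing density.

The formula comes from two observations. First, unknown projects can imitate the known one. They can replace a range of its outcomes with a bet on the common shock in such a way that nobody gains by switching back, whatever the contest. This flattens $F$ into $\hat F$. Second, fees ensure that nothing worse happens. In any symmetric profile an agent's expected payment is the same, because her percentile is uniform. Her payment from switching to the known project, however, rises as her rivals get weaker. A fee strips the rent from middling percentiles and leaves it at high ones, so even a small chance of beating everybody makes the switch worthwhile. One fee does this for one part of the tail, and a menu does it for all parts at once.

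We also solve the problem, among anonymous and monotone contests, when the principal knows a compact convex set of projects. This gives an explicit optimal contest for the model of SS with negative drift. Finally, we solve it for a principal who values total output.

\subsection{Related Work}

The closest papers are Whitmeyer (2021), from which we take the instrument, and Nutz and Zhang (2022) (henceforth NZ), who show that winner-take-all is the best prize schedule for the top performance in the model of SS. Fang and Noe (2016), Kim, Krishna and Ryvkin (2025) and Whitmeyer (2026) compare prize schedules when agents choose distributions subject to a constraint or a cost. In all of these the technology is known. Tournaments and common shocks go back to Lazear and Rosen (1981) and Green and Stokey (1983). Che and Gale (2003) let contestants choose from a menu of prizes, and Drugov, Ryvkin and Zhang (2024) add a performance standard; both use cardinal information. Immorlica et al.\ (2011) study how competition for rank distorts the choice of an algorithm.

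The worst-case criterion with unknown actions is due to Carroll (2015). Dai and Toikka (2022) and Kambhampati (2024) apply it to several agents whose output is contractible. Ryvkin and Wu (2026) choose prizes in an all-pay contest that are robust to unknown costs.

Several of our tools are borrowed. We bound welfare by summing the gains from a fixed deviation, as in Roughgarden (2015). Our menu is a proper scoring rule for the event of winning (Savage, 1971), and such rules are mixtures of simple bets (Schervish, 1989). Passing from $F$ to $\hat F$ is a form of ironing (Myerson, 1981). The transfers that balance the budget in Theorem \ref{total} follow an idea in Cr\'emer and Riordan (1985) and Safronov (2018).

\section{The Main Analysis}\label{main}

There are $n\ge2$ risk-neutral agents. A \textit{technology} consists of a random state $\omega$ and a set of projects for each agent. A \textit{project} is a cost $k\ge0$ together with a cdf $K_\omega$ on $\R_+$ for each state. Every agent's set contains the \textit{known project}, which costs $\kappa$ and has the same cdf $F$ in all states. The mean of $F$ is positive and finite. All spaces are standard Borel and all maps are measurable.

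The agents first choose projects, privately and possibly at random. The state is then drawn and shown to the agents. Given the state, the outputs $X_i$ are drawn independently, and each agent sees her own. She also sees an independent uniform ticket $\xi_i\in[0,1]$, which breaks ties. Thus the \textit{performances} $S_i=(X_i,\xi_i)$ are ranked in the lexicographic order $\succ$. Last, each agent sends a message.

A \textit{contest} specifies a message set for each agent and bounded payments that depend on the messages and the ranking. Its \textit{percentile game} is the game in which the agents privately observe independent uniform variables, send messages, and are ranked by those variables. This is the game they play when only the known project is available, and we require that it have an equilibrium. Contests may treat agents differently, and they may ignore agents who decline to submit.

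The principal's payoff is $\E[\max_iX_i]$ less the expected cost of the chosen projects. A contest's \textit{guarantee} is the infimum of this payoff over all technologies and all Nash equilibria.\footnote{As in Whitmeyer (2021), transfers do not enter the principal's payoff, so a constant can be added to make all payments nonnegative. If projects are known to be costless, as they are there, our results hold with $\kappa=0$, because the technologies in our proofs are then costless.}

Let $\hat F$ be the least concave majorant of $F$ on $\R_+$. It is a cdf, and its quantile function $Q(u)=\inf\{x\ge0:\hat F(x)\ge u\}$ is convex with $Q(0)=0$. Call $H:[0,1]\to\R_+$ a \textit{target} if it is convex, nondecreasing and Lipschitz, $H(0)=0$, and $H(F(x))\le x$ for all $x\ge0$. Write
\[
M_m(K)=\int_0^\infty\bigl(1-K(x)^m\bigr)dx,\qquad
V_m(H)=\int_0^1H(u)\,d(u^m)=\int_0^1(1-u^m)H'(u)\,du
\]
for the expected best of $m$ draws from the cdf $K$ and from the quantile function $H$. The functions $H_L(u)=\int_0^u\min\{Q',L\}$ are targets, and by monotone convergence
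\begin{equation}\label{approx}
V_m(H_L)\uparrow M_m(\hat F)\quad\text{as }L\to\infty .
\end{equation}
If $Q$ is Lipschitz, it is itself a target. This is so when $F$ has finite support, or bounded support and a density bounded away from zero near the top.

Each target defines a menu. Let
\[
g(y)=\int_0^yu^{n-1}H'(u)\,du ,
\]
which is the expected amount by which an output $H(y)$ improves on the best of $n-1$ draws from $H$. An item of the menu is a pair $(r,q)$, where $r\in[0,1]$ and $q\in[0,H'(1-)]$ is a subgradient of $H$ at $r$. Its prize, fee and forfeit are
\begin{equation}\label{menu}
P=\frac{rq}{n-1},\qquad c=Pr^{n-1}-g(r),\qquad d=\frac{r^{n-1}q}{n-1}.
\end{equation}
All three are nonnegative, and all vanish for the item $(0,0)$. Each agent's message is an item. The \textit{fee contest} pays agent $i$
\[
P_i\one\{i\text{ ranks first}\}-c_i .
\]
The \textit{fee contest with forfeits} pays her
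\[
\frac12\Bigl(P_i\one\{i\text{ ranks first}\}-c_i-\sum_{j\ne i}d_j\one\{j\text{ outranks }i\}\Bigr).
\]
In both, it is optimal for an agent who wins with probability $y^{n-1}$ to choose $r=y$.

\begin{theorem}\label{value}
The supremum of the guarantees of all contests is $M_n(\hat F)-n\kappa$. More precisely:
\begin{enumerate}
\item No contest guarantees more than $M_n(\hat F)-n\kappa$.
\item For every target $H$, the fee contest with forfeits guarantees at least $V_n(H)-n\kappa$. In particular, if $Q$ is Lipschitz, then this contest with $H=Q$ is optimal.
\item The fee contest without forfeits yields at least $V_n(H)-n\kappa$ in every equilibrium in which the agents' output distributions coincide in each state.
\end{enumerate}
\end{theorem}

All proofs are in Appendix \ref{app}. The technologies that establish the first part do not depend on the contest, so the principal cannot gain by drawing a contest at random.

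The form of the solution is largely forced. Call a contest \textit{regular} if it is invariant to relabeling the agents, an agent's payment never falls when she alone moves up the ranking, and its percentile game has a symmetric equilibrium. Both fee contests are regular. Fix a symmetric equilibrium of the percentile game, and let the \textit{interim payoff} $\gamma(y)$ be the supremum, over messages, of the expected payment to an agent with percentile $y$.

\begin{theorem}\label{unique}
If a regular contest guarantees $M_n(\hat F)-n\kappa$, then for some $b>0$ its interim payoff is
\[
\gamma(y)=\gamma(0)+b\int_0^yu^{n-1}Q'(u)\,du .
\]
\end{theorem}

Up to scale and a constant, this is the interim payoff from the menu \eqref{menu} with $H=Q$.

\section{Comparative Statics}

We begin by asking how the value depends on $F$. A principal who could dictate the known project would obtain $M_n(F)-n\kappa$.

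\begin{corollary}\label{half}
For every $n$ and $F$,
\[
M_n(F)\ \ge\ M_n(\hat F)\ \ge\ \frac1{n+1}\sum_{m=0}^nM_m(F)\ \ge\ \frac12M_n(F).
\]
The first inequality is an equality if and only if $F$ is concave on $\R_+$. For no $n$ can the constant $1/2$ be improved.
\end{corollary}

Thus the principal does at least as well as if she dictated the project to everyone and then received the outputs of a uniformly random number of agents.

Next we vary the instrument. A \textit{flat-fee contest} charges each submitter $c\ge0$ and pays the $m$th best submitter $R_m$, where $R_1\ge\dots\ge R_n\ge0$. This class contains the prize schedules of NZ ($c=0$) and the contests of Whitmeyer (2021).

\begin{proposition}\label{flat}
No flat-fee contest guarantees $M_n(\hat F)-n\kappa$. The guarantee of such a contest is at most $n^2\sup_xx(1-F(x))-n\kappa$, and if $c=0$ it is at most $F^{-1}(1-1/n)-n\kappa$.
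\end{proposition}

Here $F^{-1}(u)=\inf\{x\ge0:F(x)\ge u\}$. Prizes alone therefore secure nothing from the top $1/n$ of the known distribution. A flat fee can also fall arbitrarily far short. If $\kappa=0$ and $F(x)=1-x^{-\alpha}$ on $[1,\infty)$, it guarantees at most $n^2$, while $M_n(\hat F)\ge\alpha/(2\alpha-2)\to\infty$ as $\alpha\downarrow1$.

Now let the principal know more. Suppose that every agent has access to a nonempty set $\mathcal F$ of state-independent projects $(F,\kappa)$ with finite means. Guarantees are taken over technologies that contain $\mathcal F$.

\begin{theorem}\label{set}
Let $\mathcal F$ be convex and compact, with the topology of weak convergence on cdfs. The supremum of the guarantees of regular contests is $\sup_{(F,\kappa)\in\mathcal F}\{M_n(\hat F)-n\kappa\}$.
\end{theorem}

In the model of SS, each agent costlessly stops a process $x_0+\mu t+\sigma B_t$ that starts at $x_0>0$ and is absorbed at zero. If $\mu<0$, the feasible cdfs are those with $\int e^{\theta x}dF\le e^{\theta x_0}$, where $\theta=-2\mu/\sigma^2$ (NZ, Lemma 2.1).

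\begin{corollary}\label{brown}
Let $\mathcal F$ be this set. For some $a\in[0,1)$ and $b>0$, the fee contest with forfeits and target $H(u)=b(u-a)_+$ is optimal among regular contests. In units of $b/(n-1)$, it offers each prize $r\in[a,1]$ for the fee $\bigl(r^n+(n-1)a^n\bigr)/n$.
\end{corollary}

For our last result we return to a single known project. We consider total output, $\E[\sum_iX_i]$ less costs, and we relax our assumptions on information. In the \textit{general model}, the unknown projects may be correlated in any way and the agents may have any information about them. We require only that each agent can switch to the known project, whose performance she then observes and which is independent of her rivals' performances and messages, without changing the joint law of the latter. Guarantees are taken over all coarse correlated equilibria, that is, over all outcomes in which no agent gains by committing in advance to another strategy.

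\begin{theorem}\label{total}
For total output, the supremum of the guarantees of all contests is $nM_1(\hat F)-n\kappa$, both in the model of Section \ref{main} and in the general model. It is attained if $Q$ is Lipschitz. For the best output, the supremum in the general model lies between $M_{n-1}(\hat F)-n\kappa$ and $M_n(\hat F)-n\kappa$.
\end{theorem}

The contests that give these lower bounds have payments that always sum to zero. They are built by layering winner-take-all contests with different submission fees and rebating the proceeds.

\section{Discussion}

A ranking says nothing about how good the entries are. Even so, a principal who knows one costless project can secure at least half of its value, whatever else the agents can do, by asking them to pay for the prize they compete for. Her exact loss is determined by how far the project's distribution is from concave.

The argument relies on risk neutrality, on a known project that all agents share, and on a principal who does not count transfers. We do not know whether the forfeits can be dispensed with in asymmetric equilibria. For the best output in the general model, Theorem \ref{total} determines the value only to within one contestant.

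\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Carroll, G. (2015). Robustness and linear contracts. \textit{American Economic Review} 105, 536--563.

Che, Y.-K. and I. Gale (2003). Optimal design of research contests. \textit{American Economic Review} 93, 646--671.

Cr\'emer, J. and M. Riordan (1985). A sequential solution to the public goods problem. \textit{Econometrica} 53, 77--84.

Dai, T. and J. Toikka (2022). Robust incentives for teams. \textit{Econometrica} 90, 1583--1613.

Drugov, M., D. Ryvkin and J. Zhang (2024). Tournaments with a standard. arXiv:2412.01139.

Fan, K. (1953). Minimax theorems. \textit{Proceedings of the National Academy of Sciences} 39, 42--47.

Fang, D. and T. Noe (2016). Skewing the odds: Taking risks for rank-based rewards. Mimeo.

Green, J. and N. Stokey (1983). A comparison of tournaments and contracts. \textit{Journal of Political Economy} 91, 349--364.

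Immorlica, N., A. Kalai, B. Lucier, A. Moitra, A. Postlewaite and M. Tennenholtz (2011). Dueling algorithms. \textit{Proceedings of STOC}, 215--224.

Kambhampati, A. (2024). Robust performance evaluation of independent agents. \textit{Theoretical Economics} 19, 1151--1184.

Kim, K., R. V. Krishna and D. Ryvkin (2025). Choosing your own luck: Strategic risk taking and effort in contests. Mimeo.

Lazear, E. and S. Rosen (1981). Rank-order tournaments as optimum labor contracts. \textit{Journal of Political Economy} 89, 841--864.

Myerson, R. (1981). Optimal auction design. \textit{Mathematics of Operations Research} 6, 58--73.

Nutz, M. and Y. Zhang (2022). Reward design in risk-taking contests. \textit{SIAM Journal on Financial Mathematics} 13, 129--146.

Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. \textit{Journal of the ACM} 62(5), Article 32.

Ryvkin, D. and Q. Wu (2026). Robust prizes in all-pay contests with loss aversion. arXiv:2611.07419.

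Safronov, M. (2018). Coalition-proof full efficient implementation. \textit{Journal of Economic Theory} 177, 659--677.

Savage, L. (1971). Elicitation of personal probabilities and expectations. \textit{Journal of the American Statistical Association} 66, 783--801.

Schervish, M. (1989). A general method for comparing probability assessors. \textit{Annals of Statistics} 17, 1856--1879.

Seel, C. and P. Strack (2013). Gambling in contests. \textit{Journal of Economic Theory} 148, 2033--2048.

Whitmeyer, M. (2021). Submission fees in risk-taking contests. arXiv:2108.13506.

Whitmeyer, M. (2026). Distributional competition. arXiv:2601.22112.
\par\endgroup

\appendix
\section{Omitted Proofs}\label{app}

For a cdf $K$ and a performance $s=(x,\xi)$, let
\[
K[s]=(1-\xi)K(x-)+\xi K(x).
\]
This is the probability that a performance drawn from $K$ is below $s$. The map $s\mapsto K[s]$ is nondecreasing and takes every value in $(0,1)$, and $K[S]$ is uniform when $S$ is drawn from $K$. Throughout, $S^*$ is an independent performance from the known project and $Z=F[S^*]$. Every target satisfies
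\begin{equation}\label{below}
H(F[s])\le x .
\end{equation}

\subsection{Theorem \ref{value} Proof}

We first construct the imitating project.

\begin{lemma}\label{imitate}
Let $\varepsilon>0$, and let $\beta:[0,1]\to\R_+$ be Lipschitz and nonincreasing with $\beta(1)=0$. There are cdfs $F_\omega$, with $\omega$ uniform on $[0,1]$, that agree with $F$ outside a fixed bounded set, such that $F_\omega[S^*]$ is uniform and
\[
\E\int_0^\infty\beta(F_\omega(x))\,dx\le\int_0^\infty\beta(\hat F(x))\,dx+\varepsilon .
\]
\end{lemma}

\begin{proof}
The function $F$ is upper semicontinuous, and $\hat F$ is continuous on $\R_+$ with $\hat F(0)=F(0)$. Hence $\{\hat F>F\}$ is a union of disjoint open intervals $(l,r)$. On each, $\hat F$ is affine and agrees with $F$ at the finite endpoints. Each is bounded, since otherwise $\hat F$ would be constant on it and $F(l)=1$. As $F$ has finite mean, $\int\beta(F)<\infty$. Select finitely many intervals so that the integral of $\beta(F)-\beta(\hat F)$ over the others is less than $\varepsilon/2$.

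Take $\delta>0$ such that $F$ has no atom at $l+\delta$ or $r+\delta$ for any selected interval. For each selected interval set
\[
F_\omega(x)=(1-\omega)F(l+\delta)+\omega F(r+\delta)\quad\text{for }x\in[l+\delta,r+\delta),
\]
and set $F_\omega=F$ elsewhere. This is a cdf. If the output of $S^*$ lies outside the closures of the shifted intervals, then $F_\omega[S^*]=Z$. Conditional on its lying in $(l+\delta,r+\delta)$, both $F_\omega[S^*]$ and $Z$ are uniform on $[F(l+\delta),F(r+\delta)]$. So $F_\omega[S^*]$ has the law of $Z$.

Let $\delta\downarrow0$. By right continuity, the contribution of a shifted interval to $\E\int\beta(F_\omega)$ tends to
\[
(r-l)\int_0^1\beta\bigl((1-\omega)F(l)+\omega F(r)\bigr)d\omega=\int_l^r\beta(\hat F(x))\,dx .
\]
The remaining contribution tends to the integral of $\beta(F)$ off the selected intervals. A small $\delta$ therefore suffices.
\end{proof}

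\begin{proof}[Proof of part 1]
Apply the lemma with $\beta(u)=1-u^n$. Give each agent the known project and the project $(F_\omega)$, both at cost $\kappa$. Fix a contest and an equilibrium of its percentile game. Let each agent $j$ choose the new project and send the message $m_j$ that this equilibrium prescribes for $U_j=F_\omega[S_j]$.

Given $\omega$, the $U_j$ are independent and uniform. Hence $(U_j,m_j)_{j\ne i}$ has the same law as in the percentile game and is independent of everything agent $i$ observes. Whichever project $i$ chooses, $U_i=F_\omega[S_i]$ is uniform, and the ranking is almost surely that of $U_1,\dots,U_n$. Any strategy of hers thus induces a law of $(U_i,m_i)$ that is feasible in the percentile game and earns the same expected payment there. Since the projects cost the same, no deviation is profitable. The principal's payoff is at most $M_n(\hat F)+\varepsilon-n\kappa$.
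\end{proof}

\begin{proof}[Proof of parts 2 and 3]
Fix a technology and an equilibrium. Until the last step, all expectations are conditional on $\omega$. Let $F_j$ be the cdf of $X_j$, and put
\[
y_j(s)=\Bigl(\prod_{i\ne j}F_i[s]\Bigr)^{1/(n-1)},\qquad Y_j=y_j(S_j),\qquad W=\E\max_jX_j .
\]
Agent $j$ wins with probability $Y_j^{n-1}$, given her information. Write $V=V_n(H)$ and $\bar g=\int_0^1g=\int_0^1u^{n-1}(1-u)H'(u)\,du$.

\textit{Step 1: messages.} An agent's message affects her payment only through her own prize and fee. If she wins with probability $y^{n-1}$ and chooses $(r,q)$, then
\[
g(y)-(Py^{n-1}-c)=\int_r^y\bigl(uH'(u)-rq\bigr)u^{n-2}du\ge0,
\]
with equality when $r=y$. Equality with $r\ne y$ requires $uH'(u)=rq$ almost everywhere between $r$ and $y$. Since $H'$ is nonnegative and nondecreasing, this forces $rq=0$ and $H(y)=0$. In that case $d=0$ and $0$ is a subgradient at $y$. So in equilibrium, almost surely, agent $j$'s expected prize net of her fee is $g(Y_j)$, and $d_j=Y_j^{n-1}q_j/(n-1)$ for some subgradient $q_j\ge0$ of $H$ at $Y_j$.

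Suppose that $i$ switches to the known project and then chooses her item optimally. Her expected payment changes by $A_i$ in the fee contest and by $(A_i+B_i)/2$ in the contest with forfeits, where
\[
A_i=\E\,g(y_i(S^*))-\E\,g(Y_i),\qquad B_i=\sum_{j\ne i}\E\bigl[d_j\bigl(F_i[S_j]-F[S_j]\bigr)\bigr].
\]

\textit{Step 2: prizes and fees.} Because $H'$ is nondecreasing, $g(y)\ge g(z)+H'(z)(y^n-z^n)/n$. By the AM--GM inequality, $\frac1n\sum_iy_i(s)^n\ge\prod_iy_i(s)=\prod_jF_j[s]$. Therefore
\[
\sum_ig(y_i(S^*))\ge ng(Z)+H'(Z)(1-Z^n)-H'(Z)\Bigl(1-\prod_jF_j[S^*]\Bigr).
\]
The first two terms have expectations $n\bar g$ and $V$. Let $\bar S$ be the best of $S_1,\dots,S_n$. By \eqref{below}, the subtracted term has expectation
\[
\E\bigl[H'(Z)\one\{\bar S\succ S^*\}\bigr]\le\E\bigl[H'(Z)\one\{Z\le F[\bar S]\}\bigr]=\E\,H(F[\bar S])\le W .
\]
Hence
\begin{equation}\label{A}
\sum_iA_i\ge V-W+n\bar g-\sum_j\E\,g(Y_j).
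\end{equation}

\textit{Step 3: forfeits.} We use, in turn, the AM--GM inequality, the subgradient inequality and \eqref{below}:
\begin{align}
\sum_iB_i&=\sum_j\E\Bigl[Y_j^{n-1}q_j\Bigl(\frac1{n-1}\sum_{i\ne j}F_i[S_j]-F[S_j]\Bigr)\Bigr]\notag\\
&\ge\sum_j\E\bigl[Y_j^{n-1}q_j\bigl(Y_j-F[S_j]\bigr)\bigr]\notag\\
&\ge\sum_j\E\bigl[Y_j^{n-1}\bigl(H(Y_j)-X_j\bigr)\bigr]
=\sum_j\E\bigl[Y_j^{n-1}H(Y_j)\bigr]-W.\label{B}
\end{align}

\textit{Step 4: asymmetry raises the rent from a flat fee.} For $u\in(0,1)$, choose $s$ with $\frac1n\sum_jF_j[s]=u$. Then
\begin{align*}
\sum_j\E\bigl(Y_j^{n-1}-u^{n-1}\bigr)_+&\ge\sum_j\E\bigl[(Y_j^{n-1}-u^{n-1})\one\{S_j\succ s\}\bigr]\\
&=1-\prod_jF_j[s]-nu^{n-1}(1-u)\ \ge\ 1-u^n-nu^{n-1}(1-u).
\end{align*}
Moreover, $y^{n-1}H(y)-g(y)=\int_0^1(y^{n-1}-u^{n-1})_+H'(u)\,du$. Integrating the last display against $H'(u)\,du$ gives
\begin{equation}\label{C}
\sum_j\E\bigl[Y_j^{n-1}H(Y_j)-g(Y_j)\bigr]\ge V-n\bar g .
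\end{equation}

\textit{Step 5: conclusion.} By \eqref{A}, \eqref{B} and \eqref{C}, $\sum_i(A_i+B_i)/2\ge V-W$. If the $F_j$ coincide, each $Y_j$ is uniform, and \eqref{A} alone gives $\sum_iA_i\ge V-W$. Now average over $\omega$. In equilibrium, the change in $i$'s expected payment is at most $\kappa-k_i$, where $k_i$ is her expected cost. In either case, then,
\[
\E\max_jX_j-\sum_ik_i\ge V-n\kappa .
\]
The value of the supremum follows from part 1 and \eqref{approx}.
\end{proof}

\subsection{Theorem \ref{unique} Proof}

Fix a regular contest with interim payoff $\gamma$. For a random cdf $K=(K_\omega)$, put
\[
W(K)=\E\,M_n(K_\omega),\qquad D(K,F)=\E\,\gamma(K_\omega[S^*])-\int_0^1\gamma .
\]

\begin{lemma}\label{sustain}
The function $\gamma$ is nondecreasing and Lipschitz. Suppose that $D(K,F)+k-\kappa\le0$ for every known project $(F,\kappa)$. If $(K,k)$ is the only other project, there is an equilibrium in which every agent chooses it.
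\end{lemma}

\begin{proof}
Let the payments be bounded by $T$ in absolute value. For each message, the expected payment is nondecreasing in $y$ with Lipschitz constant $2(n-1)T$. So is the supremum $\gamma$. Strategies that are constant on short intervals therefore earn arbitrarily close to $\int\gamma$, which must be the equilibrium payoff of the percentile game. Let everyone choose $K$ and apply the equilibrium strategy to $K_\omega[S_i]$, earning $\int\gamma-k$. As in part 1 above, a deviator's expected payment is at most $\E\,\gamma(K_\omega[S_i])$. By hypothesis she does not gain.
\end{proof}

Let $\mathcal K$ be the class of random atomless cdfs with $W(K)<\infty$. We use three facts about it.
\begin{enumerate}
\item[(a)] Adding to the state a coin that selects one of two members of $\mathcal K$ averages their values of $W$ and $D$.
\item[(b)] If $K^N$ is uniform on $[N,N+1]$, then $D(K^N,F)\to\gamma(0)-\int\gamma$ as $N\to\infty$, uniformly over tight sets of $F$. The limit is negative unless $\gamma$ is constant.
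\item[(c)] For every increasing Lipschitz bijection $\phi$ of $[0,1]$ and every $\varepsilon>0$, some $K\in\mathcal K$ satisfies
\[
D(K,F)\le\int_0^1(\gamma\circ\phi-\gamma),\qquad W(K)\le\int_0^1(1-\phi^n)Q'+2\varepsilon .
\]
\end{enumerate}
To prove (c), apply Lemma \ref{imitate} with $\beta=1-\phi^n$, and note that $\int_0^\infty\beta(\hat F)=\int_0^1\beta Q'$. Let $K_\omega$ be the law of a draw from $\phi\circ F_\omega$ plus independent uniform noise on $[0,\varepsilon]$. The noise raises the best output by at most $\varepsilon$. Also $K_\omega[s]\le\phi(F_\omega(x-))\le\phi(F_\omega[s])$, which gives the bound on $D$.

\begin{proof}[Proof of the theorem]
By Lemma \ref{sustain} with $k=\kappa$, $D(K,F)\le0$ implies $W(K)\ge M_n(\hat F)>0$. Thus $\gamma$ is not constant, for otherwise $D$ would vanish identically. By (a), the pairs $(D,W)$ form a convex set. It misses $\{D\le0,\ W<M_n(\hat F)\}$, and by (b) it contains a point with $D<0$. Separating the two sets gives $\nu\ge0$ with $W+\nu D\ge M_n(\hat F)$ on $\mathcal K$. By (c), the identity map minimizes
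\[
\phi\mapsto\int_0^1\bigl[\nu\gamma(\phi(u))+(1-\phi(u)^n)Q'(u)\bigr]du .
\]
Take $\phi(u)=u+t\eta(u)$, with $\eta$ smooth and compactly supported in $(0,1)$, and differentiate at $t=0$ by dominated convergence. As $\eta$ is arbitrary, $\nu\gamma'(u)=nu^{n-1}Q'(u)$ almost everywhere. Since $Q'$ is not identically zero, $\nu>0$.
\end{proof}

\subsection{Corollary \ref{half} Proof}

\begin{proof}
The first inequality and its equality case follow from $\hat F\ge F$ and right continuity. For $\delta>0$ let
\[
H(u)=\int_{\{x\ge0:\,F(x)\le1-\delta\}}\frac{(u-F(x))_+}{1-F(x)}\,dx .
\]
When $u=F(x')$, the integrand is at most $1$ and vanishes for $x\ge x'$. So $H$ is a target, and Theorem \ref{value} gives $M_n(\hat F)\ge V_n(H)$. For $a<1$,
\[
\frac1{1-a}\int_a^1(1-u^n)\,du=\frac1{n+1}\sum_{m=0}^n(1-a^m).
\]
Setting $a=F(x)$, integrating over $x$ and letting $\delta\downarrow0$ yields the second inequality. The third follows from $1-a^m\ge\frac mn(1-a^n)$.

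If $F$ puts mass $p$ on $1$ and the rest on $0$, then $\hat F(x)=1-p+px$ on $[0,1]$. As $p\to0$, we have $M_n(F)\sim np$ and $M_n(\hat F)\sim np/2$.
\end{proof}

\subsection{Proposition \ref{flat} Proof}

\begin{proof}
Let $\rho(y)=\sum_{m=1}^nR_m\binom{n-1}{m-1}y^{n-m}(1-y)^{m-1}$. Let $a=\inf\{y\in[0,1]:\rho(y)>c\}$, with $a=1$ if this set is empty. If her rivals submit exactly when their percentiles exceed $a$, a submitter with percentile $y$ earns $\rho(\max\{y,a\})-c$. So this rule is a symmetric equilibrium, the contest is regular, and $\gamma=(\rho-c)_+$.

If $\gamma$ is constant, Lemma \ref{sustain} sustains zero output at cost $\kappa$, and all the claims follow. Otherwise $a<1$, $R_1>R_n$, and on $(a,1)$
\[
\frac{\gamma'(y)}{y^{n-1}}=(n-1)\sum_{m=1}^{n-1}(R_m-R_{m+1})\binom{n-2}{m-1}\frac{(1-y)^{m-1}}{y^m}
\]
is strictly decreasing. Since $Q'$ is nondecreasing, Theorem \ref{unique} gives the first claim.

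Let $p=1-a$ and $N>F^{-1}(1-p/n)$. Let $K$ put mass $p$ on $N$ and the rest on $0$. Then $K[S^*]\le a$ with probability at least $1-p/n$, so
\[
\E\,\gamma(K[S^*])\le\gamma(a)+\frac pn\bigl(\gamma(1)-\gamma(a)\bigr).
\]
Given which rivals lie above $a$, an agent with percentile $a+pt$ ranks first with probability at least $t^{n-1}$, and she never ranks lower than she would at $a$. Hence $\gamma(a+pt)-\gamma(a)\ge t^{n-1}(\gamma(1)-\gamma(a))$. Since $\gamma$ is constant on $[0,a]$, integration gives $D(K,F)\le0$. By Lemma \ref{sustain}, the guarantee is at most $N\min\{1,np\}-n\kappa$.

Let $N\downarrow F^{-1}(1-p/n)$. The second claim follows from $\frac pnF^{-1}(1-\frac pn)\le\sup_xx(1-F(x))$. The third follows because $p=1$ when $c=0$.
\end{proof}

\subsection{Theorem \ref{set} Proof}

We use a case of Theorem 2 of Fan (1953). Let $f$ be a real function on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is compact Hausdorff and $f$ is continuous in its first argument. Suppose that each of the families $\{f(x,\cdot)\}_x$ and $\{f(\cdot,y)\}_y$ is closed under convex combinations. Then $\inf_y\max_xf=\max_x\inf_yf$.

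\begin{proof}
Call the claimed value $v$. By Theorem \ref{value}, regular contests approach $v$. Conversely, fix a regular contest. If $\gamma$ is constant, Lemma \ref{sustain} sustains zero output at the smallest cost in $\mathcal F$, and the resulting payoff is at most $v$.

Otherwise, by (b) and tightness, there are $N$ and $\eta>0$ with $D(K^N,F)\le-\eta$ on $\mathcal F$. Let $\bar\kappa$ be the largest cost in $\mathcal F$, and let $\Lambda=(N+1+n\bar\kappa)/\eta$. For $(\nu,F,\kappa)\in[0,\Lambda]\times\mathcal F$ and $(K,k)\in\mathcal K\times[0,\bar\kappa]$, put
\[
f=W(K)-nk+\nu\bigl(D(K,F)+k-\kappa\bigr).
\]
This is continuous in $(\nu,F,\kappa)$, because $x\mapsto\E\,\gamma(K_\omega(x))$ is bounded and continuous. Convex combinations over $(K,k)$ are available by (a). Those over $(\nu,F,\kappa)$ are obtained by averaging the multipliers and mixing the projects in proportion to the weighted multipliers.

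By (c), with $\phi$ the identity and $k=\kappa$, the infimum of $f$ over $(K,k)$ is always at most $v$. So for any $\varepsilon>0$, Fan's theorem gives $(K,k)$ with
\[
W(K)-nk+\Lambda\delta\le v+\varepsilon,\qquad\text{where }\delta=\max_{\mathcal F}\bigl(D(K,F)+k-\kappa\bigr)_+ .
\]
Mix $(K,k)$ with $(K^N,0)$ as in (a), giving the latter weight $\delta/(\delta+\eta)$ and averaging the costs. The mixture satisfies the hypothesis of Lemma \ref{sustain}. Mixing raises $W-nk$ by at most $(\delta/\eta)(N+1+n\bar\kappa)=\Lambda\delta$. The guarantee is therefore at most $v+\varepsilon$.
\end{proof}

\subsection{Corollary \ref{brown} Proof}

\begin{proof}
The set $\mathcal F$ is convex, tight and closed, and it contains $\hat F$ whenever it contains $F$. Each function $H(u)=b(u-a)_+$ is a target for the law of $H(U)$, with $U$ uniform. By Theorems \ref{value} and \ref{set}, it suffices to show that such a function maximizes $V_n$ among convex nondecreasing functions on $[0,1)$ with $H(0)=0$ and $\int_0^1e^{\theta H}\le e^{\theta x_0}$.

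For $a\in[0,1)$, let $b(a)$ make the constraint bind, and let $J(a)$ be the resulting value of $V_n$. Both are continuously differentiable. Put $h=b(a)(1-a)$. The constraint implies $(1-a)\theta^2h^2/6\le e^{\theta x_0}-1$, so $J(a)\le n(1-a)h/2\to0$ as $a\to1$. Hence $J$ has a maximizer $a$. Let $H$ be the corresponding function, and define
\[
\psi(u)=nu^{n-1}-\nu e^{\theta H(u)},\qquad\Gamma(t)=\int_t^1(u-t)\psi(u)\,du,
\]
where $\nu>0$ is chosen so that $\Gamma(a)=0$. Differentiating along the constraint gives $J'(a)=b\Gamma'(a)$. So $\Gamma'(a)\le0$, with equality if $a>0$.

The function $(n-1)\log u-\theta H(u)$ is strictly concave, and $\Gamma(a)=0$. Thus $\Gamma''=\psi$ is positive on some interval $(t_1,t_2)$ and negative off its closure. If $t_1<a$, then $a>0$, and $\Gamma(a)=\Gamma'(a)=0$ gives $\int_a^1(t_2-u)\psi(u)\,du=0$. This is impossible, since the integrand is positive almost everywhere. So $a\le t_1$.

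On $[0,t_1]$, $\Gamma$ is concave and lies below its tangent at $a$, so $\Gamma\le0$. On $[t_2,1]$, it is concave with $\Gamma(1)=\Gamma'(1)=0$, so $\Gamma\le0$. In between it is convex, so $\Gamma\le0$ everywhere.

Any feasible function can be written $\tilde H(u)=\int(u-t)_+\pi(dt)$ for a nonnegative measure $\pi$ on $[0,1)$. By convexity of the exponential, $\theta\int e^{\theta H}(\tilde H-H)\le\int(e^{\theta\tilde H}-e^{\theta H})\le0$. Therefore
\[
V_n(\tilde H)-V_n(H)\le\int_0^1\psi\,(\tilde H-H)=\int\Gamma\,d\pi-b\Gamma(a)\le0 .
\]
The prizes and fees follow from \eqref{menu} with $q=b$.
\end{proof}

\subsection{Theorem \ref{total} Proof}

\begin{proof}
The general model contains the model of Section \ref{main}. The upper bounds therefore follow from the proof of part 1 of Theorem \ref{value}, with $\beta(u)=1-u$ for total output.

For the lower bounds, write a target as $H(y)=\int(y-u)_+\pi(du)$, where $\pi$ is a finite measure on $[0,1)$. We define a game for a group of $m\ge2$ agents, labeled $1,\dots,m$. Each announces $r_i\in[0,1]$, and we say that $i$ submits at level $u$ if $e_i:=\one\{r_i>u\}$ equals $1$. At level $u$, the best submitter, if there is one, receives $1$, and agent $i$ is charged
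\[
u^{m-i}\bigl(e_i-(1-u)\bigr)\prod_{j<i}(1-e_j)+\frac{1-u^m}m .
\]
Payments are integrated over levels with respect to $\pi$.

The first term of the charge is $N_{i-1}-N_i$, where $N_i=u^{m-i}\prod_{j\le i}(1-e_j)$. The charges thus sum to $1-\prod_j(1-e_j)$, and the payments sum to zero. Announcing one's percentile is an equilibrium of the percentile game. Indeed, against such rivals, an agent with percentile $y$ who submits at level $u$ raises her expected charge by $u^{m-1}$ and wins with probability $\max\{y,u\}^{m-1}$.

Fix the rivals' performances and messages, and let $z=\max_{j\ne i}F[S_j]$, the maximum being over the group. Suppose that $i$ switches to the known project and announces $Z$. At level $u$, her expected charge is $(1-u^m)/m$, and she wins with probability at least $1-u-(z-u)_+$. By \eqref{below}, her expected payment is at least
\[
\int\Bigl(\int_u^1(1-y^{m-1})\,dy-(z-u)_+\Bigr)\pi(du)=V_{m-1}(H)-H(z)\ge V_{m-1}(H)-\max_{j\ne i}X_j .
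\]

For total output, let every pair of agents play this game, with each agent using one announcement throughout, and divide the payments by $n-1$. Equilibrium payments sum to zero. Summing the conditions that no agent gains by switching, with $k_i$ the expected costs, gives
\[
-\sum_ik_i\ge nV_1(H)-\E\sum_iX_i-n\kappa .
\]
For the best output, let all $n$ agents form one group, and divide the payments by $n$. The same summation gives
\[
-\sum_ik_i\ge V_{n-1}(H)-\E\max_iX_i-n\kappa .
\]
The claims follow from \eqref{approx}, or by taking $H=Q$ when $Q$ is Lipschitz.
\end{proof}

\end{document}
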